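# THE MINIMAX DEVIATION FOR SYSTEMS OF LINEAR ALGEBRAIC EQUATIONS WITH GAUSSIAN ERRORS IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent system $Ax=b$ of $n$ equations in $m$ unknowns is considered, with $m/n\to c\in(0,\infty)$. The vector $b$ is exact. The matrix $A$ is arbitrary and is observed with independent Gaussian errors of known variance $\sigma^2$. It is proved that no estimate $\hat x$ guarantees a mean deviation $\mathbf E|A\hat x-b|^2$ asymptotically below $\min(m,n)\sigma^2|x|^2$, and that this level can be guaranteed if and only if $1/4\le c\le2$. At $c=1/4$ it is attained by a $G_8$-estimate of Girko and Babanin with the complex regularization parameter $(2+i\sqrt2)m\sigma^2$.

**Key words:** random coefficients, $G_8$-estimates, minimax deviation, regularization.

## 1. INTRODUCTION

The matrix of a system of linear algebraic equations (SLAE) often comes from measurements. A proposed solution $\hat x$ is then judged by how well it satisfies the true equations, that is, by the deviation $\operatorname{dev}(\hat x)=|A\hat x-b|^2$.

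Girko and Babanin (1993) showed that their $G_8$-estimates recover linear forms of the regularized solution of a large SLAE consistently. In their numerical experiment the $G_8$-deviation was 93.35% of that of the standard Tikhonov estimate. Their theorems do not concern the deviation, and the experiment raises three questions:

1) how small a deviation can be guaranteed by any estimate;
2) how the answer depends on the shape of the matrix;
3) whether a $G_8$-estimate can attain it.

For one equation this is the statistical control problem, where admissibility has been studied [Berger, Berliner, Zaman (1982)]. For systems, Serdobolski (2003) found a scaled ridge solution that is optimal on the average. Etter and Ying (2021) gave conditions under which scalar shrinkage of the inverse reduces the deviation for isotropic right-hand sides. Lolas and Ying (2021) found optimal spectral shrinkage for symmetric matrices with a given limiting spectrum and random right-hand sides. Dang, Patil and Rinaldo (2027) obtained minimax rates for prediction from noisy random covariates. These works do not determine the minimax deviation over all matrices and all estimates.

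For consistent systems with an exact right-hand side and Gaussian errors of known variance, we find it asymptotically when $m/n\to c\in[1/4,2]$. We also prove that the same formula fails for every other $c\in(0,\infty)$. For those $c$ we give bounds, but not the exact constant. Girko and Babanin use an imaginary part of the regularization parameter as an auxiliary device and let it tend to zero. Our minimax estimate at $c=1/4$ keeps it.

## 2. THE MINIMAX PROBLEM FOR SLAE WITH RANDOM COEFFICIENTS

**Definition.** Let $p=\min(m,n)$. The guaranteed deviation of an estimate and the minimax deviation are
$$\mathcal K(\hat x)=\sup_{A,\;x\ne0}\frac{\mathbf E|A\hat x-Ax|^2}{p\sigma^2|x|^2},\qquad K_{n,m}=\inf_{\hat x}\mathcal K(\hat x).$$

### 2.1. The formulation of the problem

We observe $b=Ax$ and $X=A+\Xi$, where $A$ is a real $n\times m$ matrix and $\Xi$ has independent $N(0,\sigma^2)$ entries. An estimate is any measurable, possibly randomized, function of $X,b,\sigma$. Throughout, $n\to\infty$ and $m/n\to c\in(0,\infty)$. Put
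$$d_1=\lim\frac{n-p}{p},\qquad d_2=\lim\frac{m-p}{p},\qquad d=d_1+d_2,\qquad \psi(a)=\frac{a^2}{2a-1}.$$
Note that $d_1d_2=0$.

### 2.2. Some remarks

By scaling, $K_{n,m}$ does not depend on $\sigma$, and **we take $p\sigma^2=1$**. Several observations of $A$ can be replaced by their mean. No condition is put on the rank or the norm of $A$, and the matrices used in the lower bounds have growing norm.

We use the following bound [Davidson, Szarek (2001)]. The singular values of a standard Gaussian $N\times M$ matrix, $N\ge M$, all lie within $\sqrt M+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$. In particular, every moment of $\|\Xi\|$ is bounded.

### 2.3. $G_8$-estimates with a complex parameter

For $\theta\in\mathbb S=\mathbb C\setminus(-\infty,0]$ put
$$x(\theta)=(X^TX+\theta)^{-1}X^Tb,$$
$$f_n(\theta)=\theta\,[1+\sigma^2\operatorname{tr}(X^TX+\theta)^{-1}]\,[1+\sigma^2\operatorname{tr}(XX^T+\theta)^{-1}].$$
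The standard estimate is $x(\theta)$ with $\theta>0$. Girko and Babanin fix $\operatorname{Im}\theta$, prescribe $\operatorname{Re}f_n(\theta)$, and use $\operatorname{Re}x(\theta)$. We prescribe the complex value of $f_n$. Let
$$U=\{\alpha:\operatorname{Re}\alpha>1,\ \operatorname{Im}\alpha>0,\ |\alpha|^2>1+d\},\qquad \Delta_0=1-\max\Big(\frac1{\operatorname{Re}\alpha},\frac{1+d}{|\alpha|^2}\Big).$$
For $\alpha\in U$ let $\hat\theta$ be any measurable minimizer of $|f_n(\theta)-\alpha|$ on
$$T=\{\theta:|\theta|\le4|\alpha|+2d,\ \operatorname{Im}\theta\ge\Delta_0\operatorname{Im}\alpha\},$$
and define $G_8(\alpha)=\operatorname{Re}x(\hat\theta)$.

## 3. LIMIT THEOREMS FOR THE DEVIATION

**Theorem 1.** *In the model of Section 2.1:*

(a) $\liminf K_{n,m}\ge1$ *for every $c$;*

(b) $\liminf K_{n,m}>1$ *if $c<1/4$;*

(c) $\liminf K_{n,m}\ge\psi(\sqrt{c-1})>1$ *if $c>2$.*

We use Gaussian priors, as is usual in asymptotic minimax problems; see, for example, Dicker (2016). The first lemma shows that large singular values of $A$ impose a penalty on the length of the estimate in the remaining directions.

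**Lemma 1.** *Let $n=n_1+1+l$ and $m=m_1+1+l$, where $l/p\to\beta>0$. Let $A_1$ be a random $n_1\times m_1$ matrix, $x_1$ a random vector and $x_0$ a number, with $\mathbf E|x_1|^2+x_0^2\to1$. Put*
$$X_1=A_1+\Xi_1,\qquad b_1=A_1x_1+x_0e,$$
*where $\Xi_1$ has independent $N(0,1/p)$ entries, $e\sim N(0,I/(p+1))$, and $\Xi_1$, $e$, $(A_1,x_1)$ are independent. Suppose that all randomized estimates $\hat x_1(X_1,b_1)$ satisfy*
$$\mathcal L:=|A_1(\hat x_1-x_1)|^2+\beta(|\hat x_1|^2+x_0^2)\ge L-o_P(1).$$
*Then $\liminf K_{n,m}\ge L$.*

*Proof.* Let the column $a$ and the $l\times(m_1+1)$ matrix $C=(C_1,C_0)$ have standard normal entries, independent of each other and of everything else. Put
$$A=\begin{pmatrix}A_1&a&0\\0&n&0\\C_1&C_0&nI_l\end{pmatrix},\quad x=\begin{pmatrix}x_1\\x_0\\-(C_1x_1+C_0x_0)/n\end{pmatrix},\quad b=\begin{pmatrix}A_1x_1+x_0a\\nx_0\\0\end{pmatrix}.$$
Then $Ax=b$ and $\mathbf E|x|^2\to1$. The difference between $a$ and its conditional mean given $X$ has the law of $e$. So the data are equivalent to $(X_1,b_1)$ together with variables independent of $(A_1,x_1,X_1,b_1)$.

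The vector $b$ does not involve $C$. Given the data, the entries of $C$ are therefore independent with variance $1/(p+1)$. For any estimate $\hat x=(\hat x_1,x_0+\delta,\hat x_2)$ this gives
$$\mathbf E\operatorname{dev}(\hat x)\ge\mathbf E\Big[|A_1(\hat x_1-x_1)+\delta a|^2+n^2\delta^2+\frac l{p+1}\big(|\hat x_1|^2+(x_0+\delta)^2\big)\Big].$$
Apply $|u+v|^2\ge(1-n^{-1/2})|u|^2-n^{1/2}|v|^2$ to the first and last squares. On the event $|a|^2+1\le n^{3/2}$, whose probability tends to one, the bracket is at least $(1-o(1))\mathcal L$. The bracket is always nonnegative, and $\mathbf E\operatorname{dev}(\hat x)\le\mathcal K(\hat x)\,\mathbf E|x|^2$. ∎

*Proof of Theorem 1.* (a) Take $l=p-1$, $x_0=1$, $A_1=0$, $x_1=0$.

(b) Here $p=m$ and $d>3$. Fix $t>0$ and $0<\varepsilon<1$. Take $m_1=\lfloor\varepsilon m\rfloor$ and $x_0^2=\beta=1-\varepsilon$, so that $n_1/m\to d'=d+\varepsilon$. Let $A_1$ have independent $N(0,t/n_1)$ entries, and let $x_1\sim N(0,I/m)$ be independent of it.

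Put $\bar A=\mathbf E(A_1|X_1)$. The matrix $A_1-\bar A$ is independent of $X_1$ and has independent Gaussian entries of variance $\tau\le1/m$. Given $(X_1,x_1)$,
$$b_1\sim N(\bar Ax_1,vI),\qquad v=\tau|x_1|^2+\beta/(m+1).$$
Let $\mathbf P_0$ be the law of $(X_1,x_1,b_1)$ with $v$ replaced by $v_0=\mathbf Ev$. The ratio $v/v_0$ is bounded below and has variance $O(1/m)$. So the Kullback–Leibler divergence of the true law from $\mathbf P_0$ is
$$\tfrac12n_1\mathbf E[v/v_0-1-\log(v/v_0)]=O(1).$$
Hence events of vanishing $\mathbf P_0$-probability have vanishing true probability.

Under $\mathbf P_0$ the posterior of $x_1$ is $N(\bar x,\Sigma)$, where $\Sigma=(mI+\bar A^T\bar A/v_0)^{-1}\preceq I/m$. With $V=\operatorname{tr}\Sigma$ it follows that
$$|\bar x|^2=\varepsilon-V+o_P(1),\qquad|\hat x_1-x_1|^2\ge(1-o_P(1))|\hat x_1-\bar x|^2+V-o_P(1).$$
These relations then hold under the true law too. The singular value bound gives $\lambda_{\min}(A_1^TA_1)\ge t_--o_P(1)$ and $V\ge\varepsilon/(1+S)-o_P(1)$, where
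$$t_-=t\big(1-\sqrt{\varepsilon/d'}\big)^2,\qquad S=\frac{t^2(1+\sqrt{\varepsilon/d'})^2}{(t+d')\beta}.$$
Minimizing over $\hat x_1$, we obtain
$$\mathcal L\ge t_-V+\frac{t_-\beta}{t_-+\beta}(\varepsilon-V)+\beta^2-o_P(1).$$
The right side increases with $V$. Thus Lemma 1 applies with
$$L=(1-\varepsilon)^2+\frac{\varepsilon t_-}{1+S}\Big(1+\frac{\beta S}{t_-+\beta}\Big).$$
As $\varepsilon\to0$,
$$\frac{L-1}\varepsilon\to\frac{(d-3)t^2-(d+2)t-2d}{(t+1)(t^2+t+d)}.$$
This is positive for large $t$, because $d>3$.

(c) Here $p=n$ and $d=c-1>1$. Take $n_1=1$ and $x_0=0$, so that $\beta=1$. Let $A_1=g^T$ with $g\sim N(0,tI/m_1)$, and let $x_1=\sqrt t\,g/|g|^2$. Then $b_1=\sqrt t$ and $\mathbf E|x_1|^2\to1$.

Given $X_1$, the vector $g$ is Gaussian with covariance at most $I/n$. The squared length of its conditional mean tends to $\gamma^2=t^2/(t+d)$. Hence $|g^T\hat x_1|\le(\gamma+o_P(1))|\hat x_1|$, and
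$$\mathcal L=(g^T\hat x_1-\sqrt t)^2+|\hat x_1|^2\ge\frac t{1+\gamma^2}-o_P(1).$$
For $t=d/(\sqrt d-1)$ the fraction equals $\psi(\sqrt d)$. ∎

**Theorem 2.** *In the model of Section 2.1, with $p\sigma^2=1$:*

(a) *if $c=1/4$, then* $\limsup_n\mathcal K\big(G_8(2+i\sqrt2)\big)\le1$;

(b) *if $c=2$, then* $\limsup_{\theta\downarrow0}\limsup_n\mathcal K(x(\theta))\le1$;

(c) *if $c\ne1$, then* $\limsup_{\varepsilon\downarrow0}\limsup_n\mathcal K\big(G_8(1+\sqrt d+i\varepsilon)\big)\le\psi(1+\sqrt d)$.

These estimates are linear in $b$. It is therefore enough to bound the limit points of the mean deviation along arbitrary sequences of matrices $A$ and unit vectors $x$, and we may pass to subsequences freely.

We assume that the empirical law of the $p$ squared singular values of $A$ converges to $\mu$, and that the spectral measure of $A^TA$ at $x$ converges to $\nu$. Both limits are weak limits on the compact interval $[0,\infty]$, to which all integrands below extend continuously. Write $\langle\cdot\rangle$ for integration against $\mu(dt)$, and put
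$$R_t=\frac1{t+\alpha},\qquad k=1-\langle R_t\rangle,\qquad\Theta(\alpha)=\alpha k^2-dk,$$
$$\rho(\zeta)=(\operatorname{Re}\zeta)^2,\qquad\iota(\zeta)=(\operatorname{Im}\zeta)^2.$$

The equation $\Theta(\alpha)=\theta$ below is the known canonical equation of this model [Girko, Babanin (1993), Dozier, Silverstein (2007), Hachem, Loubaton, Najim, Vallet (2013)]. We also need second moments, with no bound on $A$ or $b$. We derive both by the standard Gaussian method [Pastur, Shcherbina (2011)].

**Lemma 2.** *Along a subsequence, $f_n$ converges in probability, locally uniformly, to a nonrandom analytic map $F:\mathbb S\to\mathbb S$ with $\Theta(F(\theta))=\theta$. It satisfies $F(u+iu)=u+iu+O(1)$ as $u\to+\infty$. If $\theta>0$, then $\alpha=F(\theta)$ and $k$ are positive.*

*Fix $\theta\in\mathbb S$ and put $\alpha=F(\theta)$. For every limit point $D$ of the forms*
$$D_n(\zeta)=\mathbf E|\operatorname{Re}\zeta(Ax(\theta)-b)|^2,\qquad\zeta\in\mathbb C,$$
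*there are nonnegative real quadratic forms $P,Q$ on $\mathbb C$ such that*
$$\begin{aligned}
P(\zeta)&=\int s^2\rho(\zeta R_s)\,\nu(ds)+\langle tP(\zeta R_t)+Q(\zeta R_t)\rangle+d_2Q(\zeta/\alpha),\\
Q(\zeta)&=\int s\rho(\zeta\alpha R_s)\,\nu(ds)+\langle P(\zeta\alpha R_t)+tQ(\zeta R_t)\rangle+d_1P(\zeta),\\
D(\zeta)&=\int s\rho(\zeta\alpha R_s)\,\nu(ds)+\langle t^2P(\zeta R_t)+tQ(\zeta R_t)\rangle.
\end{aligned}\tag1$$

*Proof.* For an $n\times m$ matrix $B$ write $\underline B=\begin{pmatrix}0&B\\-B^T&0\end{pmatrix}$. Let $z^2=\theta$, $\operatorname{Re}z>0$, and $M=(z+\underline X)^{-1}$. Then $\|M\|\le1/\operatorname{Re}z$ and $M+M^*\succeq0$. Put
$$\kappa_1=z+\sigma^2\mathbf E\operatorname{tr}M_{22},\qquad\kappa_2=z+\sigma^2\mathbf E\operatorname{tr}M_{11},\qquad\Gamma=\operatorname{diag}(\kappa_1I_n,\kappa_2I_m).$$
We have $\operatorname{Re}\kappa_j\ge\operatorname{Re}z$ and $\kappa_j=z+O(1/\operatorname{Re}z)$. By Montel's theorem the $\kappa_j$ converge along a subsequence. Let $F=\lim\kappa_1\kappa_2$.

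The Poincaré inequality gives $\operatorname{Var}(\sigma^2\operatorname{tr}M_{jj})=O(n^{-2})$. The functions $f_n=(z+\sigma^2\operatorname{tr}M_{11})(z+\sigma^2\operatorname{tr}M_{22})$ are locally equicontinuous, so $f_n\to F$ as stated. The bounds on $\kappa_j$ give the range and the asymptotics of $F$.

Let $y=Mh$, where $h$ is nonrandom and $\mathbf E|y|^4=O(1)$. Put $w=(\underline\Xi+z-\Gamma)y$, so that
$$(\Gamma+\underline A)y=h-w.\tag2$$
We claim that $|\mathbf Ew|\to0$ and that, for nonrandom $B$ of bounded norm,
$$\mathbf Ew^TBw'=\sigma^2\operatorname{tr}B_{11}\,\mathbf Ey_2^Ty_2'+\sigma^2\operatorname{tr}B_{22}\,\mathbf Ey_1^Ty_1'+o(1).\tag3$$
Here the prime denotes either no operation throughout or complex conjugation throughout.

To prove this, index the entries $\xi_e$ of $\Xi$ by pairs $e$, and put $\partial_e=\partial/\partial\xi_e$ and $J_e=\partial_e\underline\Xi$. Then $\partial_ey=-MJ_ey$, and
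$$\sum_eJ_eMJ_e=\begin{pmatrix}-(\operatorname{tr}M_{22})I&M_{21}^T\\M_{12}^T&-(\operatorname{tr}M_{11})I\end{pmatrix}.$$
Hence $\tilde w=\sum_e(\xi_e-\sigma^2\partial_e)J_ey$ satisfies $\mathbf E|w-\tilde w|^2\to0$. Gaussian integration by parts gives $\mathbf E\tilde w=0$ and
$$\mathbf E\tilde w^TB\tilde w'=\sigma^2\sum_e\mathbf E(J_ey)^TBJ_ey'+\sigma^4\sum_{e,f}\mathbf E(J_eMJ_fy)^TBJ_fM'J_ey'.$$
The first term equals the main part of (3) up to $O(\sigma^2)$.

In the second term, expand each $J$ into two matrix units. Each of the three matrices $M,B,M'$ joins an index of $e$ to an index of $f$. A closed cycle of indices therefore uses at least two of them, and there is at most one such cycle. So each of the 16 resulting sums is a bounded bilinear form in $y,y'$ times at most one trace of a bounded matrix. The second term is thus $O(\sigma^4n)=o(1)$, which proves the claim.

Taking arbitrary unit vectors $h$ in (2) gives $\|\mathbf EM-(\Gamma+\underline A)^{-1}\|\to0$. With $\alpha=\kappa_1\kappa_2$, the diagonal blocks of this inverse are $\kappa_2(AA^T+\alpha)^{-1}$ and $\kappa_1(A^TA+\alpha)^{-1}$. Taking traces, we find in the limit
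$$\kappa_1(k-d_2/\alpha)=z=\kappa_2(k-d_1/\alpha).$$
This gives $\Theta(\alpha)=\theta$, and also the assertion for $\theta>0$.

Now take $h=(b,0)$. Then $y_2=x(\theta)$ and $y=(0,x)-M(\Xi x,zx)$, so
$$|y|\le C(1+\|\Xi\|)\tag4$$
whatever the size of $A$. Put $r=\kappa_1y_1$ and $H=(A^TA+\alpha)^{-1}$. Solving (2),
$$\begin{aligned}
y_2&=HA^TAx-HA^Tw_1-H\kappa_1w_2,\\
r&=\alpha AHx-\alpha(AA^T+\alpha)^{-1}w_1+AH\kappa_1w_2,\\
Ay_2-b&=-\alpha AHx-AHA^Tw_1-AH\kappa_1w_2.
\end{aligned}$$
All coefficient matrices are nonrandom and bounded uniformly in $A$. By (3), second moments can be computed, up to $o(1)$, as if $w_1=\Xi^{(1)}y_2$ and $\kappa_1w_2=\Xi^{(2)T}r$, with fresh independent copies $\Xi^{(1)},\Xi^{(2)}$ of $\Xi$. Doing so in the singular bases of $A$ gives (1), where $P$ and $Q$ are subsequential limits of $\mathbf E|\operatorname{Re}\zeta y_2|^2$ and $\mathbf E|\operatorname{Re}\zeta r|^2$. ∎

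For $j=0,1,2$ put $I_j=\langle t^j|R_t|^2\rangle$. Then
$$I_2+2\operatorname{Re}\alpha\,I_1+|\alpha|^2I_0=1.\tag5$$
Consider the linear system
$$\begin{aligned}\lambda_1&=I_2+I_1\lambda_1+(d_1+|\alpha|^2I_0)\lambda_2,\\ \lambda_2&=I_1+(I_0+d_2|\alpha|^{-2})\lambda_1+I_1\lambda_2.\end{aligned}\tag6$$
Its determinant is $\Delta=(1-I_1)^2-dI_0-|\alpha|^2I_0^2$.

**Lemma 3.** *If $\Delta\ne0$, then (1) implies*
$$D(1)+D(i)=\int\big[\lambda_1s^2+(1+\lambda_2)|\alpha|^2s\big]|R_s|^2\,\nu(ds).\tag7$$
*If $\alpha\in U$, then $\Delta\ge\Delta_0>0$, and every limit point of $\mathbf E\operatorname{dev}(G_8(\alpha))$ equals $D(1)$ for a solution of (1) with this $\alpha$ and with $P,Q\ge0$.*

*Proof.* Every real quadratic form on $\mathbb C$ satisfies $P(\zeta)+P(i\zeta)=|\zeta|^2(P(1)+P(i))$. Add the equations (1) at $\zeta=1$ and $\zeta=i$, and combine the three results with weights $\lambda_1,\lambda_2,1$. This gives (7).

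Let $\alpha\in U$. By (5),
$$\Delta\ge1-2I_1-(1+d)I_0\ge\Delta_0.$$
From $k=1-I_1-\bar\alpha I_0$ we get $\operatorname{Im}\Theta(\alpha)=\Delta\operatorname{Im}\alpha$. Also $|k|\le2$, so $\theta_*=\Theta(\alpha)$ lies in $T$.

In particular, $F\circ\Theta$ is analytic on the connected set $U$. By Lemma 2 it is the identity on the nonempty open set $F(\mathbb S)\cap U$, and hence on all of $U$. Since $F$ is injective, $\theta_*$ is the only solution of $F(\theta)=\alpha$. Therefore $\hat\theta\to\theta_*$ in probability.

Finally, $Ax(\theta)-b=-zy_1-\Xi y_2$ and $dy/dz=-My$. By (4), the vector $Ax(\theta)-b$ and its derivative in $\theta$ are bounded by $C(1+\|\Xi\|)^2$ on the convex set $T$. So $\mathbf E|Ax(\hat\theta)-Ax(\theta_*)|^2\to0$, and Lemma 2 applies at $\theta_*$. ∎

**Lemma 4.** *Let $c=1/4$ and $\alpha=2+i\sqrt2$. Put*
$$\pi_t=|t+\alpha|^2=t^2+4t+6,\qquad\omega=1-\lambda_1,\qquad q=I_2+3I_1.$$
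*Then $\omega\ge0$, $\ \omega+q\ge\frac12$, and*
$$\lambda_2\le\Big\langle\frac{(t+1)(t^2+5t+7)}{\pi_t^2}\Big\rangle,\qquad\omega\ge\Big\langle\frac9{\pi_t^2}\Big\rangle+\omega\Big\langle\frac{t+3}{\pi_t}\Big\rangle.\tag8$$

*Proof.* Here $d_1=3$, $d_2=0$ and $I_2+4I_1+6I_0=1$. Solving (6) and using the Cauchy–Schwarz inequality,
$$\omega\Delta=3(I_0I_2-I_1^2+4I_0^2)\ge12I_0^2.\tag9$$
So $\lambda_1\le1$, and the first equation of (6) gives
$$\lambda_2\le\frac{I_1+2I_0}{1+2I_0}.$$
The second equation then gives $\lambda_2\le(I_1+I_0)+(I_1+I_0)^2$. Since $I_1+I_0=\langle(t+1)/\pi_t\rangle$, Jensen's inequality proves the first bound in (8).

Next substitute the second equation of (6) for the term $3\lambda_2$ in the first. This yields
$$\omega=(I_1+3I_0)\omega+3I_0-3(I_1+2I_0)\lambda_2.$$
By the Cauchy–Schwarz inequality and $\pi_t\ge6$,
$$\frac{(I_1+2I_0)^2}{1+2I_0}\le\Big\langle\frac{(t+2)^2}{\pi_t(\pi_t+2)}\Big\rangle=I_0-\Big\langle\frac4{\pi_t(\pi_t+2)}\Big\rangle\le I_0-\Big\langle\frac3{\pi_t^2}\Big\rangle.$$
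The second bound in (8) follows.

It remains to bound $\omega+q$. Put $h=6I_0$. If $h=0$, then $q=1$. Otherwise let $u=q/h$. Since $q+h=1-I_1$ and $I_1\le q/3$, we have $q+h\le1\le h+4q/3$. Consequently
$$\Delta\le(q+h)^2-\tfrac12h(q+h)-\tfrac16h^2=\tfrac16h^2(6u^2+9u+2).$$
With (9) this gives
$$\omega+q\ge\frac2{6u^2+9u+2}+\frac{3u}{3+4u}.$$
The right side is at least $\frac12$ exactly when $12u^3-7u+6\ge0$. This is clear for $u\le6/7$, and for larger $u$ we have $12u^2>7$. ∎

**Lemma 5.** *The polynomial*
$$\begin{aligned}\Phi(s,t)={}&(36+12s-2s^2)\pi_t^2+\big[9s^2-6s(t+1)(t^2+5t+7)\big]\pi_s\\&+2st(st-6)^2+s^2(t+3)(2t+1)(s+t+4)^2\end{aligned}$$
*is nonnegative for $s,t\ge0$.*

*Proof.* Expanding in powers of $t$,
$$\begin{aligned}\Phi={}&(12s+36)t^4+(-17s^2+60s+288)t^3\\&+(2s^4-6s^3-133s^2+120s+1008)t^2\\&+(7s^4-10s^3-248s^2+216s+1728)t\\&+12s^4+18s^3-138s^2+180s+1296.\end{aligned}$$
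Comparison of coefficients shows that
$$\begin{aligned}4\Phi={}&3(s+2)\big(4t^2-3(s-6)t-7s\big)^2+48t^4+4\big[(s-6)^2+36\big]t^3\\&+\big[s(8s+45)(s-6)^2+2(79s^2-564s+1044)\big]t^2\\&+\big[s(28s+170)(s-6)^2+32(17s^2-117s+216)\big]t\\&+3\big[s(4s+21)(2s-7)^2+3s^3+(110s^2-789s+1728)\big].\end{aligned}$$
The quadratic trinomials in the last three lines have discriminants $-11808$, $-999$ and $-137799$. So every term is nonnegative. ∎

*Proof of Theorem 2.* (a) By Lemma 3 we must show that $D(1)\le1$. Formula (7) gives
$$1-D(1)=\int\frac{6-2s+\omega s^2-6\lambda_2s}{\pi_s}\,\nu(ds)+D(i).\tag{10}$$
The term $D(i)$ is the part of the deviation that is discarded when the real part is taken. We bound it from below.

Put $P_0(\zeta)=\int s^2\rho(\zeta R_s)\,\nu(ds)$. All terms in (1) are nonnegative, so
$$Q(\zeta)\ge3P(\zeta)+\int s\rho(\zeta\alpha R_s)\,\nu(ds),\qquad P(\zeta)\ge P_0(\zeta)+\langle(t+3)P_0(\zeta R_t)\rangle.$$
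The argument of each $R_t$ lies in $(-36^\circ,0]$, because $\arctan(1/\sqrt2)<36^\circ$. The identity $\sin^2(\varphi+\chi)-\sin^2\varphi=\sin(2\varphi+\chi)\sin\chi$ therefore shows that
$$\iota(R_sR_tR_{t'})\ge|R_{t'}|^2\,\iota(R_sR_t).$$
Insert these three inequalities into the last equation of (1), and note that $\langle t(t+3)|R_t|^2\rangle=q$. We get
$$D(i)\ge\int\Big[s\,\iota(\alpha R_s)+\big\langle st\,\iota(\alpha R_sR_t)+s^2(t+3)(t+q)\,\iota(R_sR_t)\big\rangle\Big]\nu(ds).\tag{11}$$
Since $|R_sR_t|^2\ge\iota(R_sR_t)$, the second bound in (8) gives
$$\frac{\omega s^2}{\pi_s}\ge\Big\langle\frac{9s^2}{\pi_s\pi_t^2}+\omega s^2(t+3)\,\iota(R_sR_t)\Big\rangle.\tag{12}$$
Direct calculation gives
$$\iota(\alpha R_s)=\frac{2s^2}{\pi_s^2},\qquad\iota(R_sR_t)=\frac{2(s+t+4)^2}{\pi_s^2\pi_t^2},\qquad\iota(\alpha R_sR_t)=\frac{2(st-6)^2}{\pi_s^2\pi_t^2}.$$
Substitute (11), (12) and the bound on $\lambda_2$ into (10), and use $\omega+q\ge\frac12$. By Lemma 5,
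$$1-D(1)\ge\iint\frac{\Phi(s,t)}{\pi_s^2\pi_t^2}\,\mu(dt)\,\nu(ds)\ge0.$$

For the remaining parts, note that for real $\alpha>0$ the integrand in (7) is
$$\lambda_1u^2+(1+\lambda_2)\alpha uv,\qquad u=\frac s{s+\alpha},\quad v=1-u.\tag{13}$$

(b) Here $d_1=0$, $d_2=1$ and $\alpha=F(\theta)>0$. Put $g=\langle\alpha R_t\rangle$ and $W=\langle\alpha^2R_t^2\rangle$, so that $0\le W\le g\le1$ and
$$I_0=W/\alpha^2,\qquad I_1=(g-W)/\alpha,\qquad I_2=1-2g+W.$$
The number $a=\alpha k=\alpha-g$ is positive, and $\theta=a(a-1)/(a+g)$. Hence $1<a\le1+2\theta$.

At $a=1$ we have $\Delta=(1+W)/(1+g)^2\ge1/4$. So (13) is uniformly continuous in $(a,g,W,u)$ near $a=1$, and it suffices to bound it at $a=1$. There the solution of (6) is
$$\lambda_2=1-g,\qquad\lambda_1=(1+g)\Big(2-g-\frac{1+g}{1+W}\Big)\le1-g^2.$$
Thus (13) is at most
$$1-\big[g^2u^2-g(1-g)uv+v^2\big]\le1.$$

(c) We have $D(1)\le D(1)+D(i)$. As $\varepsilon\downarrow0$, the determinant $\Delta$ stays bounded away from zero, and the integrand in (7) converges uniformly in $s$ and $\mu$. So it suffices to bound (13) at $\alpha=1+\sqrt d$. Write $\psi=\psi(\alpha)$.

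Since $\Delta>0$ and $I_1<1$, the matrix of the system (6) has a nonnegative inverse. Any pair satisfying (6) with $\ge$ in place of $=$ therefore dominates $(\lambda_1,\lambda_2)$.

If $c<1$, the pair $(\psi,\psi/\alpha^2)$ has this property, by (5) and $\psi\le\alpha\le\alpha^2$. Then (13) is at most $\psi\,(u^2+2uv)\le\psi$.

If $c>1$, the pair $(1,1)$ has this property, by (5) and
$$\frac{2t+1}{(t+\alpha)^2}\le\frac1{2\alpha-1}\le1-\frac d{\alpha^2}.$$
Then (13) is at most $u^2+2\alpha uv\le\psi$. ∎

**Corollary 1.** *In the model of Section 2.1, $K_{n,m}\to1$ if and only if $1/4\le c\le2$.*

*Proof.* Theorem 1 gives the lower bound and the necessity.

Let $1/4\le c\le1$. Append rows of independent $N(0,\sigma^2)$ entries to $X$, and zeros to $b$, until there are $\max(n,4m)$ equations. This amounts to appending zero rows to $A$, which does not change the deviation. Apply Theorem 2(a).

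Let $1\le c\le2$. Append such columns to $X$ until there are $\max(m,2n)$ unknowns. Apply Theorem 2(b) and discard the added coordinates. ∎

**Corollary 2.** *If $c>2$, all limit points of $K_{n,m}$ lie between $\dfrac{c-1}{2\sqrt{c-1}-1}$ and this number plus $\dfrac12$.*

*Proof.* Use Theorem 1(c), Theorem 2(c), and $\psi'<1/2$. ∎

## 4. NUMERICAL EXAMPLES

The values in this section are exact limits obtained from (1). Let $n=4m$ and $m\sigma^2=1$.

First take $A^TA=\operatorname{diag}(s,n,\dots,n)$ and $x=(1,0,\dots,0)^T$. Then $\mu=\delta_\infty$, $\nu=\delta_s$ and $\alpha=\theta+3$. The mean deviation tends to
$$s\rho(\alpha R_s)+s^2\rho(R_s).\tag{14}$$
Let $s=9$. The standard estimate with any fixed $\theta>0$ gives
$$\frac{81+9\alpha^2}{(9+\alpha)^2}>\frac98.$$
The estimate $G_8(2+i\sqrt2)$ gives $1665/1681\approx0.9905$. On these systems its limiting deviation is less than 88.1% of the standard one, for every fixed $\theta>0$.

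The imaginary part cannot simply be removed. The real points in the closure of $U$ are $\alpha\ge2$. For real $\alpha>2$, the maximum of (14) over $s$ is $\alpha^2/(4(\alpha-1))>1$. For $\alpha=2$, take $A^TA=\operatorname{diag}(n,4,\dots,4)$ and the same $x$. Then $\mu=\delta_4$, $\nu=\delta_\infty$ and $\Delta=19/27$, and (7) gives $20/19$.

In both cases the linear system (1) is nondegenerate at the real point, so its solution is continuous there. Hence for every fixed real $\alpha\ge2$,
$$\liminf_{\varepsilon\downarrow0}\ \liminf_n\ \mathcal K\big(G_8(\alpha+i\varepsilon)\big)>1,$$
whereas $\mathcal K\big(G_8(2+i\sqrt2)\big)\to1$.
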